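# A Dichotomy for the Inner Norm in Mixed Norm Block Sparse Recovery

Claude

*Autonomous unpublished manuscript*

Abstract—**In this work, we determine when the ℓ_p norm inside the blocks of a mixed norm can be replaced by other norms, on all dictionaries, without losing uniform exact recovery. For every p ≠ 2 in [1, ∞], every integer b and every ε > 0, we construct dictionaries with arbitrarily many blocks K, of length polynomial in K, that have two properties. First, ℓ_{p,1} minimization recovers every representation with at most cK active blocks, where c = c(p,b,ε) > 0. Second, a sum of block norms cannot recover all representations with two active blocks unless one of these norms contains ℓ_p^b with distortion 1+ε. A dichotomy follows for every infinite-dimensional Banach space E. Block norms taken from subspaces of E, and adapted to the dictionary, either match ℓ_{p,1} on every dictionary, or recover only one block on some dictionaries where ℓ_{p,1} recovers a constant fraction of the blocks. For p ≠ 2, the weighted group Lasso falls under the second alternative. We also decide which alternative holds for every pair of inner exponents.**

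Keywords. Block-sparsity, Mixed norms, Block Null Space Property (BNSP), Block Mutual Incoherence Constant (BMIC), Finite representability.

## I. Introduction

Source localization, multiband sampling and regression with grouped variables all lead to a linear model with fewer equations than unknowns:

$$y=\Phi\beta,\qquad \Phi\in\mathbb R^{m\times n},\quad m<n. \tag{1}$$

Sparsity of $\beta$ can restore uniqueness, under conditions on the spark, the coherence or the null space of the dictionary $\Phi$ [2], [3]. In the applications above, $\beta$ consists of $K$ blocks $\beta[i]\in\mathbb R^d$, of which few are active. It is then estimated by solving

$$\min_\beta\ F(\beta)=\sum_{i=1}^K N_i(\beta[i])^{p_2}\quad s.t.\quad y=\Phi\beta, \tag{2}$$

where the $N_i$ are the *inner norms* and $0<p_2\le1$ is the outer exponent. The problem is convex for $p_2=1$.

Most of the theory uses Euclidean inner norms [4], [5]. Afdideh, Phlypo and Jutten [1] proposed a general $\ell_p$ inner norm, and gave a null space condition and a coherence condition for it. Their work raises a basic question: does this freedom make more representations recoverable, and if so, which inner norms are needed?

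A badly scaled block can defeat a fixed norm, so a fair comparison must let the competitor adapt to the dictionary. The Euclidean competitor is therefore the weighted group Lasso [6], with $N_i(x)=\|W_ix\|_2$ and the best matrices $W_i$. The choice $W_i=\Phi[i]$ is studied in [7], and recovery conditions for arbitrary inner norms are given in [8].

Earlier comparisons concern fixed penalties in particular models. For multiple measurement vectors, each of $\ell_{1,1}$ and $\ell_{2,1}$ recovers some signals that the other misses [9], but their uniform sparsity levels are equal [10]. For Gaussian designs, $\ell_{\infty,1}$ can be better or worse than the Lasso, depending on the signal [11]. The closest phenomenon we know is due to Guruswami, Manohar and Mosheiff [12]: kernels of sparse random matrices can be well spread in $\ell_p$, $p<2$, and still contain vectors that are nearly sparse in $\ell_2$. That result does not address norms adapted to the matrix.

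In this paper, we show that a dictionary can force the geometry of its inner norms. For each $p\ne2$, we build dictionaries on which $\ell_{p,1}$ recovers a constant fraction of the blocks, while any inner norms that recover just two blocks must include one with an almost isometric copy of $\ell_p^b$ (Theorem 1). The dimension $b$ and the distortion are fixed in advance. The competitor may even be non-convex, provided that $p_2$ stays above a positive number that is also fixed in advance.

Up to the constant, no larger gap is possible. The block spark limits every method to $m/(2d)$ blocks, and one identifiable block can always be recovered with Euclidean norms (Lemma 1). The theorem yields a complete comparison of the inner exponents in the convex problem (Table I). These results concern uniform recovery over general dictionaries. The separating dictionaries are specially constructed, and their block length grows polynomially with $K$.

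The construction uses the expander argument of Berinde et al. [13], inside a cascade modeled on Spielman's codes [14]. The new ingredient is a system of tensor-valued parity checks. At each stage of the cascade, it exchanges one tensor factor for another that has the same $\ell_p$ norm but is much shorter, on average, in every competing norm.

## II. Block Sparsity and Inner Norms

Write $\Phi=[\Phi[1],\dots,\Phi[K]]$, $n=Kd$, $[K]=\{1,\dots,K\}$ and $\|\beta\|_{p,1}=\sum_i\|\beta[i]\|_p$. All spaces are real, and $p_2=1$ unless stated otherwise.

**Definition 1.** *The inner norms* **recover at level $k$** *if every $\beta$ with at most $k$ nonzero blocks is the unique solution of (2) for $y=\Phi\beta$.*

This is equivalent to the Block Null Space Property [1], [5], [8]:

$$\sum_{i\in S}N_i(v[i])<\frac12\sum_{i=1}^KN_i(v[i])\qquad\text{for all }v\in\ker\Phi\setminus\{0\},\ |S|\le k. \tag{3}$$

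**Definition 2.** *For an infinite-dimensional Banach space $E$, the* **Best Sparsity Level** *$k_E(\Phi)$ is the largest level reached by inner norms $N_i(x)=\|W_ix\|_E$, over all injective linear maps $W_i:\mathbb R^d\to E$. For $E=\ell_p$ we write $k_p(\Phi)$.*

Thus $k_2$ is the level of the best weighted group Lasso. The weighting matrices in $k_p$ may have more than $d$ rows.

**Definition 3.** *A seminorm $N$ on a vector space is* **$(p,b,\varepsilon)$-free** *if no linear map $T$ from $\mathbb R^b$ into that space satisfies*

$$\|a\|_p\le N(Ta)\le(1+\varepsilon)\|a\|_p\qquad\text{for all }a\in\mathbb R^b.$$

*The space $\ell_p$ is* **finitely representable** *in $E$ if the norm of $E$ is not $(p,b,\varepsilon)$-free for any $b\ge1$ and $\varepsilon>0$.*

We say *free* when the parameters are clear. The composition of a free seminorm with a linear map is free.

### A. Block Mutual Incoherence and Euclidean Inner Norms

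The BMIC of [1] is $M_{p,p}=d^{-1}\max_{i\ne j}\|\Phi^\dagger[i]\Phi[j]\|_{p\to p}$. We first observe that it cannot detect an advantage over weighted Euclidean norms.

**Lemma 1.** *Assume that the blocks have full column rank. The Euclidean norms $N_i(x)=\|\Phi[i]x\|_2$ recover at level $k$ whenever, for some $p\in[1,\infty]$,*

$$k<\tfrac12\left(1+(dM_{p,p})^{-1}\right). \tag{4}$$

*They recover at level 1 whenever every union of two blocks has independent columns.*

*Proof.* Let $P_i$ be the orthogonal projector onto the range of $\Phi[i]$, and let $\theta=\max_{i\ne j}\|P_iP_j\|_{2\to2}$. The product $(\Phi^\dagger[i]\Phi[j])(\Phi^\dagger[j]\Phi[i])$ has the same nonzero eigenvalues as $P_jP_i$, so its spectral radius is $\|P_iP_j\|_{2\to2}^2$. Hence $\theta\le dM_{p,p}$.

For $v\in\ker\Phi$ we have $\Phi[i]v[i]=-\sum_{j\ne i}P_iP_j\Phi[j]v[j]$. Therefore $N_i(v[i])\le\frac{\theta}{1+\theta}\sum_jN_j(v[j])$, and (3) holds when $k<(1+\theta^{-1})/2$. Under the last hypothesis, $\theta<1$. ☐

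### B. An Averaging Inequality for Free Seminorms

We need to express the absence of $\ell_p^b$ by one inequality that can be summed over many different norms. Inequalities of this form go back to Lindenstrauss and Pełczyński [15]. For $p<2$ and $p=\infty$, the next lemma can be deduced from the Maurey–Pisier theorem [16]. Our proof covers every $p\ne2$, and borrows Krivine's nearly scale-invariant vectors [17] and Pisier's random embeddings [18].

**Lemma 2.** *Let $p\in[1,\infty]\setminus\{2\}$, $b\ge1$ and $\varepsilon,\gamma>0$. There are $q\in[2,\infty)$, integers $\Delta,r$, and vectors $x_1,\dots,x_r,y_1,\dots,y_r\in\mathbb R^\Delta$ of unit $\ell_p$ norm, such that the $x_l$ span $\mathbb R^\Delta$ and every $(p,b,\varepsilon)$-free seminorm $N$ on $\mathbb R^\Delta$ satisfies*

$$\sum_{l=1}^rN(y_l)^q\le\gamma^q\sum_{l=1}^rN(x_l)^q. \tag{5}$$

For Euclidean $N$ the vectors are explicit. If $h_1,\dots,h_\Delta$ are the columns of a Hadamard matrix, scaled to unit $\ell_p$ norm, then $\sum N(h_l)^2=\Delta^{1-2/p}\sum N(e_l)^2$. One takes $(x_l,y_l)=(e_l,h_l)$ for $p<2$, and the reverse for $p>2$.

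*Proof.* We first find $q$ such that, for every $\gamma>0$, there are finite measures $\mu,\nu$ of bounded support on some $\mathbb R^\Delta$ with

$$\int N^q\,d\nu\le\int N^q\,d\mu\ \text{ for all free }N,\qquad 0<\int\|x\|_p^q\,d\mu\le\gamma^q\int\|x\|_p^q\,d\nu. \tag{6}$$

In Steps 1 and 2, $p<\infty$ and $q=p+1$. The constants $C_1,C_2,C_3$ depend only on $p,b,\varepsilon$.

*Step 1: scalar variables.* Fix $\tau>0$ and a finite $\tau$-net $\mathcal A$ of the unit sphere of $\ell_p^b$, with $e_1\in\mathcal A$. Take $\tau$ so small that every seminorm on $\mathbb R^b$ with values in $[1-\tau,1+\tau]$ on $\mathcal A$ lies, after scaling, between $\|\cdot\|_p$ and $(1+\varepsilon)\|\cdot\|_p$. Let $a_*$ be the least nonzero modulus of a coordinate of a point of $\mathcal A$.

Let $\eta>0$. For $L>1/a_*$ and large $B$, let $\xi$ have density

$$(2\ln L)^{-1}|t|^{-p-1}\qquad\text{on }B\le|t|\le BL,$$

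with its remaining mass at zero. Then $\mathbb E|\xi|^p=1$, and $\Pr(\xi\ne0)\to0$ as $B\to\infty$. Take copies $\xi_1,\dots,\xi_b$ of $\xi$ that are nonzero on disjoint events. For $a\in\mathcal A$, the variable $\zeta_a=\sum_ja_j\xi_j$ is bounded and symmetric, and $\mathbb E|\zeta_a|^p=1$.

Since $\sum|a_j|^p=1$, the variables $\zeta_a$ and $\xi$ have the same density on $B\le|t|\le a_*BL$. Couple $\zeta_a$ with a copy $\xi^a$ of $\xi$ so that they agree whenever either lies in this range. Outside it, each has $p$-th moment $\ln(1/a_*)/\ln L$. Choosing $L$ large gives

$$\|\zeta_a-\xi^a\|_{L_p}\le\eta\qquad(a\in\mathcal A).$$

If $p>2$, we then choose $B$ so large that $\|\zeta_a\|_{L_2}\le\Pr(\zeta_a\ne0)^{1/2-1/p}\le\eta$.

*Step 2: a random embedding.* Let $T$ be a $\Delta\times b$ matrix whose rows are independent copies of $\Delta^{-1/p}(\xi_1,\dots,\xi_b)$, and put $Y=Te_1$. Let $R_a\in\mathbb R^\Delta$ have independent coordinates distributed as $\Delta^{-1/p}(\zeta_a-\xi^a)$. Let $U$ be a uniformly random standard basis vector, and let $U'$ be uniform on $\{\pm\Delta^{-1/p}\}^\Delta$. For a seminorm $N$, define $\mathcal E=\mathcal E(N)$ by

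$$\mathcal E^q=\sum_{a\in\mathcal A}\mathbb E N(R_a)^q+\eta^q\,\mathbb EN(U)^q+\eta^q\,\mathbb EN(U')^q.$$

Put $Z_a=N(Ta)$ and $\bar z=\mathbb EN(Y)$. The coupling gives $|\mathbb EZ_a-\bar z|\le\mathcal E$.

Write $Ta=\sum_jX_j$, where $X_j=(Ta)_je_j$ are independent and symmetric. Let $f$ range over the linear functionals with $|f|\le N$, and set

$$M=\max_jN(X_j),\qquad \sigma^2=\sup_f\sum_j\mathbb Ef(X_j)^2=\Delta^{-2/p}\|\zeta_a\|_{L_2}^2\sup_f\|f\|_2^2.$$

For $\Delta$ large, independently of $N$, both $\|M\|_{L_q}$ and $\sigma$ are at most $\mathcal E$. Indeed:

- $\|M\|_{L_q}\le\Delta^{1/q-1/p}\|\zeta_a\|_{L_q}\|N(U)\|_{L_q}$, and $q>p$.
- If $p<2$, then $\|f\|_2=\Delta^{1/2}\|f(U)\|_{L_2}$, so $\sigma\le\Delta^{1/2-1/p}\|\zeta_a\|_{L_2}\|N(U)\|_{L_q}$.
- If $p>2$, then $\Delta^{-1/p}\|f\|_2=\|f(U')\|_{L_2}$, so $\sigma\le\eta\|N(U')\|_{L_q}$.

We use two standard inequalities for sums of independent symmetric vectors:

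$$\|Z_a\|_{L_q}\le C(q)\left(\mathbb EZ_a+\|M\|_{L_q}\right),\qquad \operatorname{Var}Z_a\le2\sigma^2+4\,\mathbb E[MZ_a]. \tag{7}$$

The first is the Hoffmann-Jørgensen inequality [19, Ch. 6]. For the second, the Efron–Stein inequality gives $\operatorname{Var}Z_a\le\sigma^2+\mathbb E\sup_f\sum_jf(X_j)^2$ [20, Ch. 11]. Symmetrization bounds the last term by $\sigma^2+2\,\mathbb E\sup_f\sum_j\epsilon_jf(X_j)^2$, with independent signs $\epsilon_j$. Conditionally on the $X_j$, the contraction principle with Lipschitz constant $2M$ finishes the bound.

It follows that $\mathbb E(Z_a-\bar z)^2\le C_1\mathcal E(\bar z+\mathcal E)$. Suppose that $\bar z>C_2\mathcal E$, with $C_2$ large. By Chebyshev's inequality, some realization of $T$ satisfies $|N(Ta)-\bar z|\le\tau\bar z$ for all $a\in\mathcal A$, so $N$ is not free.

Hence every free $N$ has $\bar z\le C_2\mathcal E$, and (7) gives

$$\mathbb EN(Y)^q\le C_3\,\mathcal E(N)^q.$$

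This is the first part of (6), with $\nu$ the law of $Y$ and $\mu$ a positive combination of the laws of $R_a,U,U'$.

For the second part, Jensen's inequality gives $\mathbb E\|Y\|_p^q\ge1$. For large $\Delta$, the law of large numbers and bounded convergence give $\mathbb E\|R_a\|_p^q\le2\eta^q$. Thus $\int\|x\|_p^q\,d\mu\le C_3(2|\mathcal A|+2)\eta^q$, and it suffices to take $\eta$ small.

*Step 3: the case $p=\infty$.* Choose a finite $\bar p>2$ and $\bar\varepsilon>0$ with $b^{1/\bar p}(1+\bar\varepsilon)\le1+\varepsilon$. Every $(\infty,b,\varepsilon)$-free seminorm is then $(\bar p,b,\bar\varepsilon)$-free. Take the measures in (6) for the latter parameters. A net of the dual sphere gives a matrix $\Theta$ with $\frac12\|x\|_{\bar p}\le\|\Theta x\|_\infty\le\|x\|_{\bar p}$. The images of the measures under $\Theta$ satisfy (6) for $p=\infty$, with $2\gamma$ in place of $\gamma$.

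*Step 4: finitely many vectors.* Apply (6) with $\gamma/4$. Weight both measures by $\|x\|_p^q$, project them radially to the unit sphere, and normalize them. Then average the normalized $\mu$ with the uniform measure on the standard basis. We obtain probability measures with

$$\int N^q\,d\nu'\le(\gamma/2)^q\int N^q\,d\mu'\qquad\text{for all free }N.$$

The seminorms with $\max_jN(e_j)=1$ form a compact family of continuous functions on the sphere, on which $\int N^q\,d\mu'\ge1/(2\Delta)$. Draw the $x_l$ from $\mu'$ and the $y_l$ from $\nu'$, independently. The law of large numbers is uniform over this family. So, almost surely for large $r$, (5) holds and the $x_l$ include the standard basis. ☐

### C. Block Null Space Property using Expanders

Fix $D=1000$ and let $\mathcal I=[H]\times[r]$. Permutations $\pi_{h,t}$ of $\mathcal I$, for $h\in[3]$ and $t\in[D]$, define a bipartite multigraph with left vertices $\mathcal I\times[3]$ and right vertices $[H]$. If $\pi_{h,t}(i)=(\kappa,l)$, the $t$-th edge of $(i,h)$ goes to $\kappa$ and carries the *label* $l$.

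The following lemma is the argument of [13], stated for weights so that it applies to block norms. An edge has the weight of its left endpoint, and $\omega(T)$ denotes the total weight of a set $T$.

**Lemma 3.** *Let $c_0=(48e\,2^Dr^2D^2)^{-1}$. For every $H$ there are permutations with the following property. Let $\omega,\omega'$ be nonnegative weights on the left and right vertices. Suppose that the weight of each edge at each $\kappa$ is at most $\omega'(\kappa)$ plus the total weight of the other edges at $\kappa$. Then every left set $T$ with $|T|\le c_0|\mathcal I|/2$ satisfies*

$$(D-4)\,\omega(T)\le\omega'([H])+4\,\omega(\mathcal I\times[3]). \tag{8}$$

*Proof.* Choose independent uniform permutations. Expose the edges of a left set of size $u\le c_0|\mathcal I|$ one at a time. Given the past, each edge meets a previously seen right vertex with probability at most $2rDu/|\mathcal I|$. The probability that some set of size $u$ has at least $2u$ such repetitions is at most

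$$\left(\frac{3e|\mathcal I|}{u}\right)^u2^{Du}\left(\frac{2rDu}{|\mathcal I|}\right)^{2u}\le4^{-u}.$$

These bounds sum to less than 1. We may therefore fix permutations whose neighborhoods satisfy

$$|\Gamma(T)|\ge(D-2)|T|\qquad\text{whenever }|T|\le c_0|\mathcal I|. \tag{9}$$

To prove (8), let $u=|T|\ge1$. Sort the left vertices by decreasing weight and cut them into groups $T_0,T_1,\dots$ of size $u$, the last possibly smaller. It suffices to bound $\omega(T_0)$.

At each $\kappa\in\Gamma(T_0)$, select a heaviest edge from $T_0$. By (9), the selected edges have total weight

$$\int_0^\infty|\Gamma(T_0\cap\{\omega>s\})|\,ds\ge(D-2)\,\omega(T_0).$$

The other edges from $T_0$ therefore weigh at most $2\omega(T_0)$.

For $j\ge1$, applying (9) to $T_0\cup T_j$ shows that at most $4u$ edges join $T_j$ to $\Gamma(T_0)$. Each weighs at most $\omega(T_{j-1})/u$. Summing the hypothesis over the selected edges gives (8). ☐

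### D. Exact Block-Sparse Recovery with a Forced Inner Norm

**Theorem 1.** *Let $p\in[1,\infty]\setminus\{2\}$, $b\ge1$, $\varepsilon>0$ and $0<p_0\le1$. There are $c>0$ and positive integers $K_0,C$, depending only on these parameters, such that the following holds. For every positive multiple $K$ of $K_0$, there is a dictionary $\Phi$ with columns of unit $\ell_2$ norm, $K$ blocks of length $d\le K^C$, and $m\le3n/4$ rows, with two properties.*

*(i) For all $v\in\ker\Phi$ and $|S|\le cK$,*

$$\sum_{i\in S}\|v[i]\|_p\le\tfrac14\|v\|_{p,1}.$$

*In particular, unweighted $\ell_{p,1}$ minimization recovers at level $\lfloor cK\rfloor$.*

*(ii) For all $(p,b,\varepsilon)$-free inner norms $N_1,\dots,N_K$ and every $p_2\in[p_0,1]$, some representation with two active blocks is not a minimizer of (2).*

*Proof.* Define $\gamma$ by $D\gamma^{p_0}=1/4$, and take $q,\Delta,r,x_l,y_l$ from Lemma 2. Let $c=c_0/12$, and let $K_0$ be a multiple of $2r$ with $cK_0\ge2$. Take the graph of Lemma 3 with $|\mathcal I|=K/2$.

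*Step 1: the kernel.* Put $J=\lceil\log_3K\rceil$ and $\mathcal Z=(\mathbb R^\Delta)^{\otimes J}$. Tensors carry their entrywise $\ell_p$ norm, so $\|z\otimes y\|_p=\|z\|_p\|y\|_p$.

Consider the words $w$ of length at most $J$ over the alphabet $[3]$. Call those of length $J$ *leaves*, and the others, including the empty word $\emptyset$, *internal*. A *configuration* is a family of tensors $z_{i,w}\in\mathcal Z$, indexed by $i\in\mathcal I$ and by words, such that

$$\sum_{a=1}^rx_a\otimes z_{(\kappa,a),w}\ =\sum_{\substack{i,h,t,l:\\ \pi_{h,t}(i)=(\kappa,l)}}z_{i,wh}\otimes y_l \tag{10}$$

for every $\kappa\in[H]$ and every internal $w$. Both sides lie in $(\mathbb R^\Delta)^{\otimes(J+1)}$.

View $\mathbb R^{d_0}$, $d_0=(3\Delta)^J$, as $3^J$ *slots*, each a copy of $\mathcal Z$, indexed by the leaves. There are $(3^J-1)/2$ internal words, and $|\mathcal I|\le3^J/2$. So we can assign distinct slots $\iota(w)$ and $\iota(i')$ to all internal words $w$ and all $i'\in\mathcal I$. A configuration defines two vectors in $\mathbb R^{d_0}$ for each $i\in\mathcal I$:

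- $u_i$ holds $z_{i,\lambda}$ in slot $\lambda$, for each leaf $\lambda$.
- $s_i$ holds $z_{i,w}$ in slot $\iota(w)$, for each internal $w$. It holds $z_{i',\emptyset}$ in slot $\iota(i')$, for each $i'\in\mathcal I$. Its other slots are zero.

Let $V$ be the linear space of all resulting vectors

$$v=(u_i,\ u_i+s_i)_{i\in\mathcal I}, \tag{11}$$

each regarded as $K/2$ pairs of blocks of length $d_0$.

*Step 2: the dictionary.* Since the $x_a$ span $\mathbb R^\Delta$, the equations (10) can be solved successively from arbitrary values on the leaves. Hence $\dim V\ge Kd_0/2$. Choose a matrix $\Phi_0$ with kernel $V$, at most $Kd_0/2$ rows, and columns $\phi_j$ of $\ell_2$ norm at most 1. Let $\Lambda$ be diagonal with entries $(1-\|\phi_j\|_2^2)^{1/2}$, and set

$$\Phi=\begin{pmatrix}\Phi_0&0\\ \Lambda&I\end{pmatrix}.$$

Place each added column in the block of the corresponding original column. Then $\Phi$ has unit columns, $m\le3n/4$, and $d=2d_0\le K^C$ for a suitable $C$.

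The kernel of $\Phi$ is the image of $V$ under the blockwise map $v\mapsto(v,-\Lambda v)$. This map multiplies the $\ell_p$ norm of each block by a factor in $[1,2]$, and free norms pull back to free norms. It thus suffices to prove (i) for $V$ with constant $1/8$, and (ii) for $\Phi_0$.

*Step 3: proof of (i).* Fix a configuration, and put

$$g_i=\|u_i\|_p+\|s_i\|_p,\qquad G=\sum_{i\in\mathcal I}g_i,\qquad \rho=\|(z_{i,\emptyset})_{i\in\mathcal I}\|_p.$$

Define weights on the graph by

$$\omega(i,h)=\|(z_{i,wh})_{w\text{ internal}}\|_p,\qquad \omega'(\kappa)=\sum_{a=1}^r g_{(\kappa,a)}.$$

For fixed $\kappa$, stack the equations (10) over all internal $w$. The left side has $\ell_p$ norm at most $\omega'(\kappa)$. On the right side, the term of an edge from $(i,h)$ has norm exactly $\omega(i,h)$. The triangle inequality gives the hypothesis of Lemma 3. As $\omega(i,h)\le g_i$, we get

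$$\omega(S'\times[3])\le\frac{13G}{D-4}\qquad\text{for }S'\subset\mathcal I,\ |S'|\le cK.$$

Every $s_i$ contains all the tensors $z_{i',\emptyset}$, so $\rho\le2G/K$. Every nonempty word has the form $wh$, so $g_i\le2\sum_h\omega(i,h)+2\rho$. Consequently,

$$\sum_{i\in S'}g_i\le\left(\frac{26}{996}+4c\right)G\le\frac G{32}.$$

Finally, $g_i/2\le\|u_i\|_p+\|u_i+s_i\|_p\le2g_i$. A set of at most $cK$ blocks of (11) meets at most $cK$ pairs, so the sum of its block norms is at most $G/16\le\|v\|_{p,1}/8$.

*Step 4: test vectors in the kernel.* Fix a leaf $\lambda=h_Jh_{J-1}\cdots h_1$, and let $w_j$ be $\lambda$ with its last $j$ letters removed. Choose

$$(i_0,a_1,\dots,a_J)\in\mathcal I\times[r]^J. \tag{12}$$

For a path $\mathbf t=(t_1,\dots,t_j)\in[D]^j$, define recursively

$$(\kappa_j,l_j)=\pi_{h_j,t_j}(i_{j-1}),\qquad i_j=(\kappa_j,a_j),$$

$$\psi_j=x_{a_{j+1}}\otimes\cdots\otimes x_{a_J}\otimes y_{l_1}\otimes\cdots\otimes y_{l_j}.$$

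For $0\le j\le J$, let $z_{i,w_j}$ be the sum of $\psi_j$ over the paths of length $j$ with $i_j=i$. Let all other $z_{i,w}$ vanish.

This is a configuration. At $w=w_j$, $j\ge1$, equation (10) is the identity $x_{a_j}\otimes\psi_j=\psi_{j-1}\otimes y_{l_j}$, summed over the paths with $\kappa_j=\kappa$. At every other internal word, both sides vanish.

Therefore the representations

$$\beta=(u_i,u_i)_{i\in\mathcal I},\qquad \beta'=(0,-s_i)_{i\in\mathcal I}$$

satisfy $\Phi_0\beta=\Phi_0\beta'$. Only the two blocks of the pair $i_0$ are active in $\beta$. Each holds $\psi_0$ in slot $\lambda$.

*Step 5: proof of (ii).* Let free inner norms and $p_2\in[p_0,1]$ be given. For $z\in\mathcal Z$, let $N_{i,\lambda}(z)$ be the norm, in the second block of pair $i$, of the vector that holds $z$ in slot $\lambda$ and zero elsewhere. With uniformly random indices, put

$$A_\lambda^q=\mathbb E\,N_{i,\lambda}(x_{a_1}\otimes\cdots\otimes x_{a_J})^q.$$

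In Step 4, use a leaf $\lambda$ that maximizes $A_\lambda$, and call the maximum $A>0$. Choose (12) uniformly at random, and write $Q=q/p_2\ge1$. Since $F(\beta)\ge N_{i_0,\lambda}(\psi_0)^{p_2}$,

$$\|F(\beta)\|_{L_Q}\ge A^{p_2}. \tag{13}$$

Fix a path $\mathbf t$. Each step $(i_{j-1},a_j)\mapsto(i_j,l_j)$ is a bijection of $\mathcal I\times[r]$. Hence $(i_j,a_{j+1},\dots,a_J,l_1,\dots,l_j)$ is uniform on $\mathcal I\times[r]^J$.

With the block, the slot and all other factors fixed, the norm is a free seminorm in any single tensor factor. We can thus apply (5) to the last $j$ factors, one after another. For every slot $\lambda'$, this gives

$$\|N_{i_j,\lambda'}(\psi_j)\|_{L_q}\le\gamma^jA_{\lambda'}\le\gamma^jA. \tag{14}$$

The same argument, conditionally on $i_J$, gives

$$\mathbb E\,\frac1{|\mathcal I|}\sum_{i\in\mathcal I}N_{i,\iota(i_J)}(\psi_J)^q\le(\gamma^JA)^q. \tag{15}$$

The function $F$ is subadditive because $p_2\le1$. By the definition of the $s_i$,

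$$F(\beta')\le\sum_{j=1}^J\sum_{\mathbf t\in[D]^j}N_{i_j,\iota(w_j)}(\psi_j)^{p_2}+\sum_{\mathbf t\in[D]^J}\sum_{i\in\mathcal I}N_{i,\iota(i_J)}(\psi_J)^{p_2}.$$

Apply Minkowski's inequality in $L_Q$. Bound the first sum by (14), and the second by Jensen's inequality over $i$ and (15). Since $D\gamma^{p_2}\le1/4$ and $|\mathcal I|\le3^J/2$,

$$\|F(\beta')\|_{L_Q}\le A^{p_2}\left(\sum_{j=1}^J4^{-j}+|\mathcal I|\,4^{-J}\right)\le\frac56A^{p_2}.$$

Comparing with (13), some choice of (12) has $F(\beta')<F(\beta)$. ☐

### E. Comparison of Inner Norms

We return to the convex problem, $p_2=1$. In the three corollaries, the separating dictionaries are those of Theorem 1, so their block length is polynomial in $K$.

**Corollary 1. (Dichotomy)** *Let $p\in[1,\infty]$ and let $E$ be an infinite-dimensional Banach space.*

*(a) If $\ell_p$ is finitely representable in $E$, then $k_E(\Phi)\ge k_p(\Phi)$ for every dictionary.*

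*(b) Otherwise, there are $c=c(p,E)>0$ and dictionaries with arbitrarily large $K$ on which unweighted $\ell_{p,1}$ recovers at level $\lfloor cK\rfloor$, while $k_E(\Phi)=1$.*

*Proof.* (a) Take maps $W_i$ attaining $k_p(\Phi)$. By compactness, (3) persists when the norms change by a factor close enough to 1. Truncate the $W_i$ to $b$ rows, with $b$ large, and compose them with an almost isometric embedding of $\ell_p^b$ into $E$.

(b) The norm of $E$ is $(p,b,\varepsilon)$-free for some $b,\varepsilon$. By Dvoretzky's theorem, $\ell_2$ is finitely representable in $E$ [21], so $p\ne2$. Theorem 1 gives the level $\lfloor cK\rfloor$ and $k_E(\Phi)\le1$. Part (i) also shows that every union of two blocks has independent columns. Lemma 1 and (a) then give $k_E(\Phi)\ge k_2(\Phi)\ge1$. ☐

**Corollary 2.** *For $p,s\in[1,\infty]$, the inequality $k_s\ge k_p$ holds on all dictionaries if and only if $p=s$, or $p=2$, or $s\le p\le2$, or $s=\infty$. In every other case, Corollary 1(b) holds with $E=\ell_s$.*

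*Proof.* It is classical that these are exactly the cases in which $\ell_p$ is finitely representable in $\ell_s$ [21]. ☐

TABLE I

DOES $k_s(\Phi)\ge k_p(\Phi)$ HOLD FOR EVERY DICTIONARY? WHERE IT DOES NOT, $k_s=1$ AND $k_p\ge\lfloor cK\rfloor$ OCCUR TOGETHER FOR ARBITRARILY LARGE $K$

| | $1\le s<2$ | $s=2$ | $2<s<\infty$ | $s=\infty$ |
|---|---|---|---|---|
| $1\le p<2$ | iff $s\le p$ | no | no | yes |
| $p=2$ | yes | yes | yes | yes |
| $2<p<\infty$ | no | no | iff $s=p$ | yes |
| $p=\infty$ | no | no | no | yes |

With optimal weighting matrices, the Euclidean exponent is therefore the weakest one. The exponents in $[1,2]$ form a strict hierarchy, and those in $(2,\infty)$ are pairwise incomparable. The case $p=\infty$ also shows that a family of inner norms which is adequate for all dictionaries must contain, almost isometrically, every finite-dimensional normed space.

**Corollary 3.** *Let $X$ be a finite-dimensional normed space and $\varepsilon>0$. There are $c=c(X,\varepsilon)>0$ and dictionaries with arbitrarily large $K$ on which $\ell_{\infty,1}$ recovers at level $\lfloor cK\rfloor$, and on which any inner norms that recover at level 2 include one that contains $X$ with distortion at most $1+\varepsilon$.*

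*Proof.* A fine net of the dual sphere embeds $X$ into some $\ell_\infty^b$ with distortion at most $\sqrt{1+\varepsilon}$. Apply Theorem 1 with $p=\infty$, $p_0=1$ and the same distortion. ☐

## III. Conclusion

In this work, we characterized the Banach spaces whose subspace norms can replace the $\ell_p$ inner norm for uniform convex recovery on all dictionaries: they are those in which $\ell_p$ is finitely representable. For every other infinite-dimensional space, the sparsity level can fall from a constant fraction of the blocks to one. The general inner exponent of [1] thus has a benefit that no weighting of the group Lasso can reproduce. By Lemma 1, the coherence condition (4) cannot reveal this benefit, whereas the null space property does.

Our dictionaries have long blocks, and the constant $c$ is very small. We make no claim of such a gap for random dictionaries, or for a fixed block length such as $d=3$ in EEG/MEG. Two questions remain: (1) whether a large gap occurs for dictionaries that arise in applications, and (2) whether nearly optimal inner norms can be computed efficiently from the dictionary.
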